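# On the Lipschitz theory of matching games: an imbalance perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching game, players share the weight of a maximum matching. A good sharing rule protects every coalition and reacts mildly to errors in the edge weights. Coalitions can be guaranteed $2/3$ of their worth and no more, yet the best known rule whose Lipschitz constant is independent of the number $n$ of players guarantees only $1/2-\varepsilon$. We close this gap. We use a mechanism that also appears in the low-rank theory of Data Shapley: two groups that cancel in the grand coalition need not cancel in random coalitions. We show that this imbalance determines the Lipschitz constant of the Shapley value of matching games, which is $\frac38\sqrt{\pi n/2}+O(\log n)$. We then introduce imbalance deliberately. The resulting polynomial-time rule, TiltCore, attains the factor $2/3$ exactly, with an absolute Lipschitz constant. On bipartite graphs it attains $1-\varepsilon$ with Lipschitz constant $O(\varepsilon^{-2})$, and we prove that this order is optimal among all rules.

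## 1 Introduction

Matching games model markets in which value is created by pairs (Shapley & Shubik, 1971). An allocation lies in the $\alpha$-core if each coalition receives at least an $\alpha$ fraction of what it could earn alone. The factor $\alpha=1$ is attainable on bipartite graphs. On general graphs, the best guarantee is $\alpha=2/3$ (Faigle & Kern, 1993; Vazirani, 2022).

In practice the weights are estimated or self-reported, and the allocations above can be very sensitive to them. Kumabe & Yoshida (2024) therefore studied rules that are Lipschitz from weights to payoffs in the $\ell_1$ norm. They showed that exact core allocations force a Lipschitz constant of $\Omega(n)$, even on paths, and that the constant of the Shapley value is $\Omega(\log n)$. They also constructed a $(1/2-\varepsilon)$-core rule with constant $O(1/\varepsilon)$. This leaves a gap between $1/2$ and $2/3$ on general graphs, and between $1/2$ and $1$ on bipartite graphs:

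> *How much coalitional stability must be given up to obtain a Lipschitz constant that does not grow with the number of players?*

Table 1 gives the answer. In the worst case over general graphs, nothing has to be given up.

| Problem | Kumabe & Yoshida (2024) | This paper |
|---|---|---|
| General graphs | factor $\frac12-\varepsilon$, constant $O(1/\varepsilon)$ | factor $\frac23$, constant $O(1)$ |
| Bipartite graphs | factor $\frac12-\varepsilon$ as above; factor $1$ needs $\Omega(n)$ | factor $1-\varepsilon$, optimal constant $\Theta(\varepsilon^{-2})$ |
| Shapley value | constant $\Omega(\log n)$ | constant $\frac38\sqrt{\pi n/2}+O(\log n)$ |

**Table 1: Core factors and Lipschitz constants.** To our knowledge, the middle column lists the best previous bounds.

Our analysis of the Shapley value has a parallel in Shin, Rho & Kang (2026). They showed that a kernel approximation can leave the prediction of the grand coalition unchanged while distorting Data Shapley values. Their example contains a cluster with equally many positive and negative labels. Its signed sum is zero on the full dataset but fluctuates on random coalitions, and the Shapley value records these fluctuations.

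The two sides of a market form such a cluster. In a balanced market the core can swing with a single player, which is a relative imbalance of order $1/n$. The Shapley value averages over coalitions whose relative imbalance is of order $n^{-1/2}$, and its Lipschitz constant turns out to be of order $n^{1/2}$. This suggests averaging over imbalances of constant size, which is what TiltCore does.

We prove three results.

- TiltCore returns a $2/3$-core allocation of every matching game, in deterministic polynomial time and with an absolute Lipschitz constant (Corollary 3.1).
- On bipartite graphs, the optimal Lipschitz constant of a $(1-\varepsilon)$-core rule is $\Theta(\varepsilon^{-2})$ (Corollary 3.2 and Proposition 3.4).
- We determine the Lipschitz constant of the Shapley value, including its leading coefficient (Proposition 3.1).

## 2 Preliminaries

**Notation.** The player set is $N$, and $n=|N|$. A weight vector $w$ assigns a number $w_e\ge0$ to each pair $e=uv$ of distinct players. A graph is represented by giving weight zero to its non-edges. For a vector $x$ on players, $x(S):=\sum_{v\in S}x_v$. For a vector $y$ on pairs, $y[S]:=\sum_{e\subseteq S}y_e$.

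**Matching games.** The worth $\nu_w(S)$ of a coalition $S$ is the maximum weight of a matching inside $S$. We write $\nu(w):=\nu_w(N)$. The $\alpha$-core consists of all $x\ge0$ such that
$$x(N)=\nu(w),\qquad x(S)\ge\alpha\,\nu_w(S)\quad\text{for all }S\subseteq N.$$
A rule $w\mapsto x(w)$ is $L$-Lipschitz if $\|x(w)-x(w')\|_1\le L\|w-w'\|_1$ for all $w,w'$. By the triangle inequality, it suffices to check this when $w$ and $w'$ differ on one pair.

**Covers.** A cover of $w$ is a vector $z\ge0$ with $z_u+z_v\ge w_{uv}$ for all pairs. It satisfies $z(S)\ge\nu_w(S)$ for every $S$. Let $\nu^*(w)$ be the least total of a cover, and put $\alpha^*(w):=\nu(w)/\nu^*(w)$, with $\alpha^*(0):=1$. If $x$ lies in the $\alpha$-core, then $x/\alpha$ is a cover. Conversely, every cover can be rescaled to have total $\nu(w)$. Hence, for $w\neq0$, the best possible factor is $\alpha^*(w)$. On bipartite graphs $\alpha^*(w)=1$, by the Kőnig–Egerváry theorem.

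**Shapley value.** Let $S_t$ contain each player independently with probability $t$. By Owen (1972), the Shapley value of a game $f$ is
$$\phi_i(f)=\int_0^1\mathbb E\bigl[f(S_t\cup\{i\})-f(S_t\setminus\{i\})\bigr]\,dt.\tag{1}$$

**Tilted markets.** A market consists of two disjoint finite sets $A,B$, a set of arcs $F\subseteq A\times B$, and weights $c\in\mathbb R_{\ge0}^F$. Its feasible prices, and their cost at *tilt* $r\ge1$, are
$$P(c):=\{(a,b)\in\mathbb R_{\ge0}^A\times\mathbb R_{\ge0}^B:\ a_u+b_v\ge c_{uv}\ \text{for all }(u,v)\in F\},$$
$$\Phi_r(a,b):=r\,a(A)+b(B).$$
Thus each agent of $A$ has mass $r$, and each agent of $B$ has mass $1$.

Write $(a,b)\preceq(a',b')$ if $a\le a'$ and $b\ge b'$ coordinatewise. The set $P(c)$ is closed under the meet $\wedge$ and join $\vee$ of this order, and
$$\Phi_r(p\wedge q)+\Phi_r(p\vee q)=\Phi_r(p)+\Phi_r(q).\tag{2}$$
The minimizers of $\Phi_r$ on $P(c)$ therefore form a nonempty compact lattice. We denote its least element by $p_r(c)$.

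## 3 Lipschitz Allocations for Matching Games

### 3.1 Imbalance–Shapley–Core Analysis

We begin with the imbalance that random coalitions produce by themselves. Let $L_n^{\rm Sh}$ be the least Lipschitz constant of $w\mapsto\phi(\nu_w)$ on $n$ players.

**Proposition 3.1 (Lipschitz constant of the Shapley value).** *For $n\ge3$,*
$$\boxed{L_n^{\rm Sh}=\frac38\sqrt{\frac{\pi n}{2}}+O(\log n).}$$
*The lower bound is obtained by adding one edge to an unweighted bipartite graph, without changing the worth of the grand coalition.*

The example is a balanced complete bipartite graph with one pendant edge. A coalition containing that edge gains from it only when the imbalance between the two sides has the right sign. Appendix B.1 contains the proof.

We next control the imbalance directly through the tilt $r$. At a fixed tilt, changing one arc can move the prices of every agent. The following result shows that large movements occur only for a small set of tilts.

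**Proposition 3.2 (Stability under a random tilt).** *Let $0<\rho\le1/6$, and let $r$ be uniform on $[1,1+\rho]$. Suppose that $c$ and $c'$ differ on a single arc, where both are at most $M$. Then*
$$\boxed{\mathbb E\,\|p_r(c)-p_r(c')\|_1\le\frac{5M}{\rho}.}$$

The bound involves neither the size of the market nor the other weights. In the proof (Appendix B.2), both price vectors are trapped between the solutions of two auxiliary markets. These solutions are ordered, so their $\ell_1$ distance is a difference of totals. That difference is controlled by a derivative in $r$, which we integrate.

### 3.2 TiltCore: Core Allocation by Random Imbalance

**Double cover.** To apply Proposition 3.2 to a general graph, let $A$ and $B$ be two copies of $N$, and let $F:=\{(u,v):u\ne v\}$. Both arcs $(u,v)$ and $(v,u)$ receive the weight of the pair $uv$. We write $p_r(w)$ for the prices of this market.

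**Unbiased rounding.** Proposition 3.2 is stated in terms of the size of a weight. Rounding converts it into a bound in terms of the change in that weight. Fix $\tau>0$ and $s\in[0,1)$. If $w_e=0$, set $\widehat w_e(s):=0$. Otherwise, let $h$ be the integer power of $1+\tau$ with $h\le w_e<(1+\tau)h$, and set
$$\widehat w_e(s):=\begin{cases}(1+\tau)h,& s<(w_e-h)/(\tau h),\\ h,&\text{otherwise.}\end{cases}\tag{3}$$
For uniform $s$, we have $\mathbb E\,\widehat w_e=w_e$ and $(1-\tau)w_e\le\widehat w_e\le(1+\tau)w_e$.

> **Algorithm 1: TiltCore**
>
> **Input:** weights $w$, tilt range $\rho$, grid parameter $\tau$.
>
> 1. If $w=0$, return $0$.
> 2. For $r\in[1,1+\rho]$ and $s\in[0,1)$, let $(a,b):=p_r(\widehat w(s))$.
> 3. Set $z_v:=\frac12\,\mathbb E[a_v+b_v]$, where $r$ and $s$ are independent and uniform.
> 4. Return $x:=\nu(w)\,z/z(N)$.

The output is defined by an expectation, so the rule is deterministic.

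**Proposition 3.3 (Guarantees of TiltCore).** *Let $0<\rho\le1/6$ and $0<\tau\le1/40$. TiltCore is $L$-Lipschitz, and its output on $w$ lies in the $\alpha$-core, where*
$$\boxed{L=1+\frac{10(1+\tau)}{\rho\tau},\qquad \alpha=\max\left\{\frac23,\ \frac{\alpha^*(w)}{(1+\tau)(1+\rho/2)}\right\}.}$$

The proof is in Appendix B.3. The choices $(\rho,\tau)=(1/6,1/40)$ and $(\rho,\tau)=(\varepsilon,\varepsilon/2)$ give our two main consequences.

**Corollary 3.1 (Optimal factor with an absolute constant).** *There is a $2461$-Lipschitz rule that returns a $2/3$-core allocation of every matching game.*

**Corollary 3.2 (Near-optimal factor on every instance).** *For $0<\varepsilon\le1/20$, there is a $21\varepsilon^{-2}$-Lipschitz rule whose output on $w$ lies in the $\max\{2/3,(1-\varepsilon)\alpha^*(w)\}$-core. In particular, the output lies in the $(1-\varepsilon)$-core whenever the core is nonempty, and hence on every bipartite graph.*

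Tilting and rounding each contribute a factor $1/\varepsilon$. The next result, proved in Appendix B.4, shows that no rule avoids their product, whatever its running time.

**Proposition 3.4 (The quadratic dependence is necessary).** *For every $0<\varepsilon\le2^{-8}$, there is a bipartite graph with the following property. Every $L$-Lipschitz rule that returns a $(1-\varepsilon)$-core allocation for all weights supported on this graph satisfies*
$$\boxed{L\ge2^{-19}\,\varepsilon^{-2}.}$$

**Computational complexity.** The integrand in Step 3 is constant on each of $O(n^4)$ rectangles. TiltCore can therefore be evaluated exactly by solving polynomially many linear programs. Details are in Appendix C.

## 4 Discussion and Q&A

**Q. Can the factor $2/3$ be improved?**

**A. No, even without a continuity requirement.** On a triangle with unit weights, the three pair constraints add up to $2x(N)\ge3\alpha$, while $x(N)=1$.

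**Q. Why do tilting and rounding cost nothing at the factor $2/3$?**

**A. They use only the slack in Edmonds' description of the matching polytope.** The factor $2/3$ is dictated by the constraints on triples. Tilting enlarges only one side of the double cover, so the flow inside a triple is still at most $3$. When a triple is nearly saturated, its total price is linear in the weights, so unbiased rounding has no effect on average. All other constraints have room to spare.

**Q. Where does the exponent $2$ in the lower bound come from?**

**A. It also comes from the cancellation of signs.** We link balanced clusters along the edges of a $d$-dimensional cube. Each direction prescribes a price offset of order $\varepsilon$ and involves only a $1/d$ fraction of the links. Reversing one offset therefore moves payoffs by about $d$ times the change in the weights. The signed offsets typically add up to about $\varepsilon\sqrt d$, so prices remain in their feasible range until $d$ is of order $\varepsilon^{-2}$.

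## 5 Conclusion

The imbalance between the two sides of a market governs the stability of allocations in matching games. The small imbalance of random coalitions leaves the Shapley value with a Lipschitz constant of order $\sqrt n$. An imbalance of constant size gives a bounded constant while retaining the optimal core factor $2/3$. On bipartite graphs, coming within $\varepsilon$ of the exact core costs a constant of order $\varepsilon^{-2}$.

**Limitations and future work.** We have not optimized the numerical constants. The graph in Proposition 3.4 has exponentially many vertices in $\varepsilon^{-2}$, so the joint dependence on $n$ and $\varepsilon$ remains undetermined for smaller markets. The method relies on the lattice structure of pairwise constraints and does not directly cover hypergraph matching games.

## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
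- G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 1985.
- J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 1965.
- U. Faigle and W. Kern. On some approximately balanced combinatorial cooperative games. *Zeitschrift für Operations Research*, 1993.
- G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 1989.
- A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.
- S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.
- S. Kumabe and Y. Yoshida. Lipschitz continuous allocations for optimization games. arXiv:2405.11889, 2024.
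- J.-F. Mertens. The Shapley value in the non differentiable case. *International Journal of Game Theory*, 1988.
- G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 1975.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- L. S. Shapley and M. Shubik. Pure competition, coalitional power, and fair division. *International Economic Review*, 1969.
- L. S. Shapley and M. Shubik. The assignment game I: the core. *International Journal of Game Theory*, 1971.
- S. Shin, D. Rho, and M. Kang. On the low rank theory of Data Shapley: a kernel perspective. arXiv:2611.36228, 2026.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.
- V. V. Vazirani. The general graph matching game: approximate core. *Games and Economic Behavior*, 2022.

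## Appendix A: Related work

**Lipschitz algorithms and allocations.** Kumabe & Yoshida (2023) introduced Lipschitz continuity for weighted graph algorithms, following the average sensitivity of Varma & Yoshida (2021). The closest work to ours is Kumabe & Yoshida (2024), whose Example 1.3 and Theorems 1.4 and 1.6 are quoted in Table 1. Their rule averages a greedy matching over randomly rounded weights. We borrow from them the use of a geometric grid and the final normalization. Our rounding is unbiased, which the proof of the exact factor $2/3$ uses.

**Perturbation of Shapley values.** Shin et al. (2026) compare two games one coalition size at a time. They separate grand-coalition agreement from Shapley agreement by means of a balanced cluster. Appendix B.1 adapts the first device and parallels the second, keeping track of cancellation across players to obtain an $\ell_1$ bound. The underlying two-sided game is the glove market, whose core and value were contrasted by Shapley & Shubik (1969).

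**Parametric markets.** The lattice comparison in Appendix B.2 is the argument of Topkis (1978); see Demange & Gale (1985) for comparative statics in matching markets. Scaling one side of a bipartite graph is familiar from parametric flows (Gallo et al., 1989) and matching skeletons (Goel et al., 2012). Averaging marginal values over perturbed populations appears in the value of Mertens (1988). The double cover is classical (Nemhauser & Trotter, 1975). To our knowledge, the size-independent bound of Proposition 3.2 is new.

## Appendix B: Theoretical analysis

### B.1 Proof of Proposition 3.1

**Lemma B.1 (Perturbation through the imbalance).** *Let $e$ be a pair, $I:=N\setminus e$, and $m:=|I|\ge1$. For $\sigma\in\{\pm1\}^I$, put $Z_t:=\sum_{i\in I}\sigma_i(\mathbf 1[i\in S_t]-t)$. If a game $f$ vanishes on all coalitions that do not contain $e$, then*
$$\sum_{i\in I}\sigma_i\phi_i(f)=\int_0^1\frac t{1-t}\,\mathbb E\bigl[f(S_t\cup e)Z_t\bigr]\,dt.\tag{4}$$
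*Moreover, for every $\sigma$,*
$$\left|\int_0^1\frac t{1-t}\,\mathbb E(Z_t)_+\,dt-\frac38\sqrt{\frac{\pi m}2}\right|\le2+\log m.\tag{5}$$

*Proof.* Put $g(S):=f(S\cup e)$. For $i\in I$, let $g_i(t):=\mathbb E[g(S_t\cup\{i\})-g(S_t\setminus\{i\})]$. Since $e\subseteq S_t$ with probability $t^2$, formula (1) gives $\phi_i(f)=\int_0^1t^2g_i(t)\,dt$. Conditioning on whether $i\in S_t$ gives
$$\mathbb E\bigl[g(S_t)(\mathbf 1[i\in S_t]-t)\bigr]=t(1-t)g_i(t).$$
These two identities imply (4).

For (5), we use the following theorem of Goldstein (2010). If $X_1,\dots,X_m$ are independent and centered with total variance $s^2$, $G$ is standard normal, and $h$ is $1$-Lipschitz, then
$$\Bigl|\mathbb E\,h\Bigl(\sum_iX_i\Bigr)-\mathbb E\,h(sG)\Bigr|\le s^{-2}\sum_i\mathbb E|X_i|^3.$$
For $Z_t$, we have $s^2=mt(1-t)$ and $|X_i|\le1$, so the right side is at most $1$. Also, both $\mathbb E(Z_t)_+$ and $\mathbb E(sG)_+=s/\sqrt{2\pi}$ lie in $[0,s]$. Their difference is therefore at most $\min\{1,\sqrt{m(1-t)}\}$. The claim follows from
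$$\int_0^1\frac{t\sqrt{t(1-t)}}{1-t}\,dt=\frac{3\pi}8,\qquad\int_0^1\frac{\min\{1,\sqrt{m(1-t)}\}}{1-t}\,dt=2+\log m.\qquad\square$$

**Upper bound.** Let $w'$ be obtained from $w$ by raising $w_e$ by $\delta>0$. The game $f:=(\nu_{w'}-\nu_w)/\delta$ takes values in $[0,1]$ and vanishes on coalitions that do not contain $e$. Choose $\sigma_i$ to be the sign of $\phi_i(f)$. We have $f(S_t\cup e)Z_t\le(Z_t)_+$, and each endpoint of $e$ has $|\phi_i(f)|\le1$. Lemma B.1 gives
$$\|\phi(f)\|_1\le\tfrac38\sqrt{\pi n/2}+4+\log n.$$

**Lower bound.** Let $k:=\lfloor(n-1)/2\rfloor$. Take disjoint sets $B_+,B_-$ of size $k$, and give weight $1$ to every pair between them. Choose $u\in B_+$ and $v\notin B_+\cup B_-$. If $n$ is even, the remaining player is null, and deleting it leaves the other Shapley values unchanged. Raise the weight of $e=uv$ from $0$ to $1$, and let $f$ be the change in the game.

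Suppose that $S$ contains $p$ players of $B_+\setminus\{u\}$ and $q$ players of $B_-$. The worth of $S\cup e$ changes from $\min\{p+1,q\}$ to $1+\min\{p,q\}$, so
$$f(S\cup e)=\mathbf 1[p\ge q].$$
In particular, $f(N)=0$.

Take $\sigma=1$ on $B_+\setminus\{u\}$ and $\sigma=-1$ on $B_-$. Then $Z_t=p-q+t$, which for $0<t<1$ is positive exactly when $p\ge q$. Hence $f(S_t\cup e)Z_t=(Z_t)_+$. Applying Lemma B.1 with $m=2k-1\ge n-3$ completes the proof. $\square$

### B.2 Proof of Proposition 3.2

Let $(u,v)$ be the arc on which $c$ and $c'$ differ. Let $P^0$ be the set of feasible prices when the constraint of this arc is omitted, and put
$$P^-:=P^0\cap\{b_v\ge M\},\qquad P^+:=P^0\cap\{a_u\ge M\}.$$
Both sets are closed lattices contained in $P(c)\cap P(c')$. Let $V^0(r)$ and $V^\pm(r)$ be the minima of $\Phi_r$ on $P^0$ and $P^\pm$. Let $p_r^\pm=(a^\pm,b^\pm)$ be the least minimizers on $P^\pm$.

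**Trapping the prices.** Suppose that two feasible sets $P,Q$ satisfy
$$p\wedge q\in P\quad\text{and}\quad p\vee q\in Q\qquad\text{for all }p\in P,\ q\in Q.\tag{6}$$
Let $p$ and $q$ be their least minimizers. By (2),
$$\Phi_r(p\wedge q)=\Phi_r(p)+\Phi_r(q)-\Phi_r(p\vee q)\le\Phi_r(p).$$
Thus $p\wedge q$ is also a minimizer on $P$, and $p\preceq p\wedge q\preceq q$.

Condition (6) holds for $(P^-,P(c))$. Indeed, the meet and the join both lie in the lattice $P(c)$, and the meet inherits $b_v\ge M$. It holds for $(P(c),P^+)$ because the join inherits $a_u\ge M$. The same is true with $c'$ in place of $c$. Hence both $p_r(c)$ and $p_r(c')$ lie between $p_r^-$ and $p_r^+$, and
$$\|p_r(c)-p_r(c')\|_1\le\Delta_a(r)+\Delta_b(r),$$
where
$$\Delta_a:=a^+(A)-a^-(A)\ge0,\qquad\Delta_b:=b^-(B)-b^+(B)\ge0.$$

**Integrating over the tilt.** Put $D:=V^+-V^-=r\Delta_a-\Delta_b$. Adding $M$ to one coordinate of a minimizer on $P^0$ shows that
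$$V^0\le V^+\le V^0+rM,\qquad V^0\le V^-\le V^0+M.$$
Therefore $-M\le D(r)\le rM$.

The functions $V^\pm$ are concave and piecewise linear in $r$. Except at finitely many points, their derivatives are $a^\pm(A)$. It follows that
$$\int_1^{1+\rho}\Delta_a\,dr=D(1+\rho)-D(1)\le(2+\rho)M.$$
Finally, $\Delta_a+\Delta_b=(1+r)\Delta_a-D\le(2+\rho)\Delta_a+M$. For $\rho\le1/6$, this gives
$$\int_1^{1+\rho}(\Delta_a+\Delta_b)\,dr\le\bigl((2+\rho)^2+\rho\bigr)M\le5M.$$
Dividing by $\rho$ proves the proposition. $\square$

### B.3 Proof of Proposition 3.3

Let $z=z(w)$ be the vector in Step 3 of Algorithm 1, with $z(0)=0$.

**Lemma B.2 (A Lipschitz cover).** *The vector $z(w)$ is a cover of $w$, and $z(N)\le(1+\tau)(1+\rho/2)\nu^*(w)$. The map $w\mapsto z(w)$ is $L_0$-Lipschitz, where $L_0:=5(1+\tau)/(\rho\tau)$.*

*Proof.* Adding the constraints of the arcs $(u,v)$ and $(v,u)$ and taking expectations gives $z_u+z_v\ge\mathbb E\,\widehat w_{uv}=w_{uv}$.

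If $z^*$ is a minimum cover of $w$, then the prices $((1+\tau)z^*,(1+\tau)z^*)$ are feasible for every $\widehat w(s)$. The optimal prices therefore satisfy
$$a(A)+b(B)\le\Phi_r(a,b)\le(2+\rho)(1+\tau)\nu^*(w).$$
This proves the bound on $z(N)$.

Now let $w,w'$ differ only on $e$, and fix $s$. The rounded markets differ on at most the two arcs of $e$. Suppose that their weights there are at most $M$. Applying Proposition 3.2 twice, the vectors $\frac12\mathbb E_r[a+b]$ differ by at most $5M/\rho$ in $\ell_1$.

Suppose first that $w_e,w_e'\in[h,(1+\tau)h]$ for a grid point $h$. By (3), the roundings differ with probability $|w_e-w_e'|/(\tau h)$. Taking $M=(1+\tau)h$ gives
$$\|z(w)-z(w')\|_1\le L_0|w_e-w_e'|.$$
For arbitrary positive $w_e,w'_e$, sum this bound over the finitely many grid cells between them. If $w_e=0$, take $M=(1+\tau)w_e'$, for which $5M/\rho\le L_0w_e'$. $\square$

**Lemma B.3 (No loss at the factor $2/3$).** *If $\rho\le1/6$ and $\tau\le1/40$, then $z(N)\le\frac32\nu(w)$.*

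*Proof.* Fix $r$ and $s$, and let $(a,b)=p_r(\widehat w)$. The dual linear program maximizes $\sum_{(u,v)\in F}\widehat w_{uv}y_{uv}$ over flows $y\ge0$. Its constraints are that each player has outflow at most $r$ and inflow at most $1$. Choose an optimal $y$, taking the first optimal basis in a fixed order so that the choice is measurable. Complementary slackness gives:

- if $y_{uv}>0$, then $a_u+b_v=\widehat w_{uv}$;
- if $a_u>0$, then $u$ has outflow $r\ge1$;
- if $b_v>0$, then $v$ has inflow $1$.

For a pair $e=uv$, put $Y_e:=y_{uv}+y_{vu}\le2$. Call a triple $T\subseteq N$ *full* if $Y[T]>2.85$.

**Step 1: the price of a full triple.** Let $T$ be full. The arcs inside $T$ that carry positive flow form a bipartite graph between the two copies of $T$. This graph has a perfect matching. Otherwise, by Kőnig's theorem, two nodes would cover all its arcs, and then $Y[T]\le2r\le7/3$.

Since $F$ contains no arc $(u,u)$, the perfect matching is a directed $3$-cycle. Adding its three tight constraints gives
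$$\sum_{v\in T}(a_v+b_v)=\widehat w[T].\tag{7}$$

**Step 2: full triples are disjoint.** The flow entering a full triple $T$ from outside is at most $3-Y[T]<0.15$. The pairs with exactly one endpoint in $T$ satisfy
$$\sum_{|e\cap T|=1}Y_e\le3(1+r)-2Y[T]<6.5-5.7=0.8.\tag{8}$$
If another triple $T'$ meets $T$, then two of its three pairs have exactly one endpoint in $T$. Hence $Y[T']<0.8+2$, and $T'$ is not full.

**Step 3: a corrected flow.** Define $y'$ to be $1/2$ on the six arcs inside each full triple, and equal to $y$ elsewhere. Put $Y'_{uv}:=y'_{uv}+y'_{vu}$. We claim that
$$a(A)+b(B)\le\sum_eY'_e\,\widehat w_e.\tag{9}$$
By (7), the pairs inside full triples contribute exactly the prices of the players in those triples. The remaining arcs contribute $\sum y_{uv}(a_u+b_v)$, and they include every arc at every other player. By complementary slackness, this sum is at least the total price of those other players. This proves (9).

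The corrected flow has three properties.

1. For every $v$, we have $\sum_{e\ni v}Y'_e\le2.8$. For a player in a full triple, this follows from (8). For any other player, the sum is at most $1+r$.
2. For every $S$, we have $Y'[S]\le1.15\,|S|$. Indeed, by Step 2, each inflow under $y'$ is at most $1.15$.
3. If a triple $T'$ is not full, then $Y'[T']\le2.85$. If $T'$ meets no full triple, its flow is unchanged. If it meets a full triple $T$, then two of its pairs appear in (8). These two pairs are unchanged because full triples are disjoint, and the third pair carries at most $2$.

**Step 4: averaging.** Put $\theta_e:=\widehat w_e/w_e$, with $\theta_e:=1$ when $w_e=0$. Then $\mathbb E\,\theta_e=1$ and $0.975\le\theta_e\le1.025$. Define
$$\mu_e:=\tfrac13\,\mathbb E[\theta_eY'_e].$$
By (9), $z(N)\le\frac32\sum_e\mu_ew_e$.

Edmonds (1965) proved that a vector $\mu\ge0$ is a convex combination of matchings if $\sum_{e\ni v}\mu_e\le1$ for every $v$ and $\mu[S]\le(|S|-1)/2$ for every odd set $S$. We verify these conditions.

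The degree conditions follow from property 1, since $1.025\cdot2.8<3$. For $|S|\ge5$, property 2 gives
$$\mu[S]\le\frac{1.025\cdot1.15}{3}\,|S|\le\frac25\,|S|\le\frac{|S|-1}2.$$
For a triple $T$, we claim that every outcome $(r,s)$ satisfies
$$\sum_{e\subseteq T}\theta_eY'_e\le\theta[T].$$
If $T$ is full, then $Y'_e=1$ on its three pairs, and equality holds. Otherwise, property 3 bounds the left side by $1.025\cdot2.85<2.925\le\theta[T]$. Taking expectations gives $\mu[T]\le1$.

Thus $\mu$ is a convex combination of matchings, and $\sum_e\mu_ew_e\le\nu(w)$. $\square$

**Completing the proof.** Let $w\ne0$. Since $z$ is a cover, $z(N)\ge\nu(w)>0$, and the output lies in the $\alpha$-core for $\alpha=\nu(w)/z(N)$. Lemmas B.2 and B.3 give the stated lower bounds on this ratio.

For nonzero $w,w'$, write $z'=z(w')$. Then
$$\left\|\frac z{z(N)}-\frac{z'}{z'(N)}\right\|_1\le\frac{\|z-z'\|_1+|z(N)-z'(N)|}{z(N)}\le\frac{2\|z-z'\|_1}{z(N)}.$$
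Using $\nu(w)\le z(N)$ and $|\nu(w)-\nu(w')|\le\|w-w'\|_1$, we obtain
$$\|x(w)-x(w')\|_1\le2\|z-z'\|_1+|\nu(w)-\nu(w')|\le(2L_0+1)\|w-w'\|_1.$$
If $w'=0$, the left side equals $\nu(w)\le\|w\|_1$. $\square$

### B.4 Proof of Proposition 3.4

**The instances.** Put
$$\eta:=16\varepsilon\le\tfrac1{16},\qquad d:=\Bigl\lfloor\frac1{256\eta^2}\Bigr\rfloor\ge1,\qquad m:=d\,2^d.$$
For $\xi\in\{\pm1\}^d$, let $\xi^j$ denote $\xi$ with its $j$th sign reversed. The graph has left vertices $u_{\xi,j}$ and right vertices $v_{\xi,j}$, for $\xi\in\{\pm1\}^d$ and $1\le j\le d$. Each side thus has $m$ vertices.

For each $g\in\{\pm1\}^d$, we define weights $w^g$ on two classes of edges.

- The *cluster edges* $u_{\xi,i}v_{\xi,j}$, for all $\xi,i,j$, have weight $1$.
- The *link edges* $u_{\xi,j}v_{\xi^j,j}$, for all $\xi,j$, have weight $1+2\eta g_j\xi_j$.

Each class is a regular spanning subgraph with mean edge weight $1$.

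**Step 1: the worth of the grand coalition.** Let $f(\xi):=\eta\sum_jg_j\xi_j$, so that a link edge has weight $1+f(\xi)-f(\xi^j)$. Let $h(\xi)$ be the point of $[0,1]$ nearest to $\frac12+f(\xi)$. Assign $h(\xi)$ to every $u_{\xi,j}$ and $1-h(\xi)$ to every $v_{\xi,j}$. If $|f(\xi)|>1/4$, add a further $2\eta$ to every $u_{\xi,j}$.

This assignment covers all cluster edges. If $|f(\xi)|\le1/4$, then $|f(\xi^j)|\le1/2$, and the link edge at $u_{\xi,j}$ is covered exactly. Otherwise, $h(\xi)-h(\xi^j)$ lies between $0$ and $f(\xi)-f(\xi^j)=\pm2\eta$, so the extra $2\eta$ covers the link edge.

For uniform $\xi$, Chebyshev's inequality gives $\mathbb P(|f(\xi)|>1/4)\le16\eta^2d\le1/16$. Therefore
$$\nu(w^g)\le m(1+\eta/8).\tag{10}$$

**Step 2: edges are nearly tight on average.** Let $x^g$ be the allocation returned on $w^g$. Define the slack of an edge $e=uv$ by $s_e:=x^g_u+x^g_v-w^g_e$. The core constraint for the coalition $e$ gives $s_e\ge-\varepsilon w_e^g$.

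Let $e$ be uniform in either class. By regularity and (10), $\mathbb E\,s_e=\nu(w^g)/m-1\le\eta/8$. Hence
$$\mathbb E|s_e|=\mathbb E\,s_e+2\,\mathbb E(-s_e)_+\le\eta/8+2\varepsilon=\eta/4.\tag{11}$$

**Step 3: the allocation follows the offsets.** Choose $\xi,i,j,k,l$ independently and uniformly, and consider the walk
$$u_{\xi,i},\quad v_{\xi,k},\quad u_{\xi,j},\quad v_{\xi^j,j},\quad u_{\xi^j,l}.$$
Its third edge is a uniform link edge, and each of the other three is a uniform cluster edge. Writing $s_1,\dots,s_4$ for their slacks, we have
$$x^g(u_{\xi,i})-x^g(u_{\xi^j,l})=2\eta g_j\xi_j+s_1-s_2+s_3-s_4.$$
Define $C_j(g):=\mathbb E_{\xi,i}[\xi_j\,x^g(u_{\xi,i})]$. Multiply the last identity by $g_j\xi_j$, take expectations, and apply (11). For every $g$, this gives
$$2\,\mathbb E_j[g_jC_j(g)]\ge2\eta-4\cdot\frac\eta4=\eta.\tag{12}$$

**Step 4: reversing one offset.** We now average over uniform $g$, as in the method of Assouad (1983). By (12),
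$$\mathbb E_{g,j}\bigl[g_j\bigl(C_j(g)-C_j(g^j)\bigr)\bigr]=2\,\mathbb E_{g,j}[g_jC_j(g)]\ge\eta.$$
So there are $g$ and $j$ with $|C_j(g)-C_j(g^j)|\ge\eta$. Since $C_j$ is a signed average over the $m$ left vertices,
$$\|x^g-x^{g^j}\|_1\ge m\eta=d\,2^d\eta.$$
The weights $w^g$ and $w^{g^j}$ differ on exactly $2^d$ link edges, by $4\eta$ on each. Consequently,
$$L\ge\frac d4=\frac14\bigl\lfloor2^{-16}\varepsilon^{-2}\bigr\rfloor\ge2^{-19}\varepsilon^{-2}.\qquad\square$$

## Appendix C: Computational complexity of TiltCore

**Dependence on $s$.** Each pair has one threshold in (3). Thus $\widehat w(s)$ is constant on each of $O(n^2)$ intervals.

**Dependence on $r$.** Fix the weights, and use the coordinates $(a,-b)$. At a feasible point, the cone of feasible directions $q$ is defined by constraints of the forms $q_u\ge q_v$, $q_u\ge0$ and $q_v\le0$. If $q$ satisfies these constraints, then so do $\mathbf 1[q>t]$ and $-\mathbf 1[q<-t]$ for every $t>0$. Moreover,
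$$q=\int_0^\infty\bigl(\mathbf 1[q>t]-\mathbf 1[q<-t]\bigr)\,dt.$$
Hence a point minimizes $\Phi_r$ exactly when no feasible direction of the form $\pm\mathbf 1_{A'\cup B'}$, with $A'\subseteq A$ and $B'\subseteq B$, decreases it. The slope along such a direction is $\pm(r|A'|-|B'|)$. Its sign is constant on each open interval between consecutive fractions $i/j$ with $1\le i,j\le n$. The set of minimizers, and therefore $p_r$, is constant on each of these $O(n^2)$ intervals.

**Evaluation.** The expectation in Step 3 is thus a weighted sum over $O(n^4)$ rectangles. On each rectangle, we obtain $p_r$ by minimizing $\Phi_r$ and then minimizing $a(A)-b(B)$ over the minimizers. For rational $w,\rho,\tau$, all numbers involved have bit length polynomial in the input length and $1/\tau$. One maximum-weight matching computation gives $\nu(w)$. The total running time is polynomial in the input length and $1/\tau$.
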